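# Closing the Loop on Dynamic Frequency Response: An Exact Locational Condition for Stability on Every Lossless Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dynamic frequency response services are specified by a delivery curve and a maximum delivery time. This paper determines when meeting such a specification keeps the grid stable. We consider lossless swing dynamics with non-uniform damping, monotone nonlinear curves driven by the Center of Inertia (COI) frequency, and arbitrary timing within the delivery window. The answer is an explicit second-order cone that depends only on how inertia and damping are distributed over the buses. Suppose the marginal allocation of response stays uniformly inside the cone and the delivery times obey an explicit bound. Then, on every network, every equilibrium with line angles below 90° is locally asymptotically stable under every compliant response. Suppose instead that the allocation leaves the cone at one operating point. Then, for light damping and short delivery times, there is a weak chain network on which every compliant response is unstable, including exact tracking of that allocation. We also show that replacing the COI frequency by any other fixed weighted average permits small-signal instability under light damping, however short the delivery time. Finally, we find the sharp inertia share that a single site needs when damping is uncertain, and an exact light-damping test for linear responses on strong networks.

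**Index Terms**—Center of inertia, fast frequency response, frequency-varying optimization, robust stability.

## I. Introduction

System operators increasingly buy frequency response from batteries and other converter-based assets. In Great Britain, Dynamic Regulation, Dynamic Moderation, and Dynamic Containment are each defined by a nonlinear delivery curve and a maximum delivery time, of 10 s, 1 s, and 1 s, respectively. Assets at several sites may provide a service jointly as an Aggregated Response Unit (ARU).

Xu, Wan, and Parisio [1] formulate the coordination of an ARU as Frequency-Varying Optimization (FVO). The COI frequency is broadcast, and the assets track the cheapest allocation of the required quantity. Their analysis treats this frequency as an exogenous input. Once the services are large enough to move the frequency, however, the ARU is part of a feedback loop, and accurate tracking no longer implies stability.

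This paper asks when compliance with the specification guarantees stability, whichever algorithm the providers use and however the buses are connected. Three difficulties arise:

- Compliance permits unknown, time-varying delays, which may differ between assets and between services.
- Frequency is measured at the COI but power is injected elsewhere, so the feedback is not passive even without delay.
- The allocation changes with frequency as assets saturate.

For a single undamped bus, the classical 3/2 theorem gives the sharp bound on the product of gain and delay [2], and damping is treated in [3]. When damping is proportional to inertia, the COI decouples from the network [4] and these scalar results apply. For heterogeneous networks, topology-independent certificates are available for linear, time-invariant devices that use local measurements [5], [6], [7]. Necessary and sufficient small-signal conditions for a given network appear in [8]. Broadcast integral control is proved stable in [9] when the allocation is matched to the measurement weights, and time-varying delays in distributed secondary control are treated in [10]. The effects of location and of COI signals on electromechanical modes are studied on test systems in [11], [12]. To our knowledge, no existing result characterizes the allocations for which a delivery time guarantees stability on all networks.

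For lossless swing dynamics with non-uniform damping, the contributions are the following:

- We construct a second-order cone $\mathcal K$. If the marginal allocation stays uniformly inside it, an explicit bound on the delivery times gives stability for all compliant responses and all networks (Theorem 1). The result covers stacked services and nonlinear power flows, and it provides a region of attraction.
- Outside $\mathcal K$, for light damping and short delivery times, there is a chain network on which *no* compliant response is stable (Theorem 2). For one ARU whose assets share a common timing, the cone condition is therefore necessary and sufficient (Corollary 1).
- If a unit responds to a fixed weighted average other than the COI frequency, such as its local frequency, compliant delays cause small-signal instability on some lightly damped network (Theorem 3).
- If the damping-to-inertia ratios differ by at most a factor $\kappa$, a single site lies in $\mathcal K$ whenever its bus holds the share $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^2$ of system inertia. No smaller share suffices in general (Corollary 2).
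- For linear responses and light damping, we obtain the exact stability boundary over all networks whose natural frequencies exceed a given value (Theorem 4).

Section II collects preliminaries, and Section III states the problems. Section IV contains the main results, which Section V illustrates. Section VI concludes, and Section VII contains the deferred proofs.

## II. Preliminaries

### A. Notation, Terminology, and Basics

There are $n\ge2$ buses, with inertias $M_k>0$ and damping coefficients $D_k>0$. Let $M$ and $D$ be the corresponding diagonal matrices, with traces $M_0$ and $D_0$. Let $\mathbf 1$ be the vector of ones and $\mathbf e_k$ the $k$-th unit vector. Put
$$m=M\mathbf 1/M_0,\qquad d=D\mathbf 1,\qquad \mathcal V=\{v\in\mathbb R^n: m^\top v=0\}.$$
The complexification of $\mathcal V$ is $\mathcal V_{\mathbb C}$, the imaginary unit is $j$, and $v^*$ is the conjugate transpose.

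**Definition 1.** Let
$$R=D^{-1}-\frac{D^{-1}mm^\top D^{-1}}{m^\top D^{-1}m},\qquad \Delta=d^\top Rd.$$
For $c\in\mathbb C^n$, define
$$\ell(c)=2\,\mathbf 1^\top c-d^\top Rc=\sum_{k}\Big(1+\frac{m_k/D_k}{m^\top D^{-1}m}\Big)c_k,\qquad N(c)=\sqrt{\Delta\,c^*Rc}.$$
The *stability cone* is
$$\mathcal K=\{c\in\mathbb R^n: N(c)\le \ell(c)\}.\tag{1}$$

The matrix $R$ is positive semidefinite, its kernel is spanned by $m$, and its range is $\mathcal V$. Moreover, $RDv=v$ for $v\in\mathcal V$. Replacing $D$ by $\varepsilon D$ changes neither $\ell$ nor $N$. Both $m$ and $d$ are interior to $\mathcal K$, because $N(m)=0$, $N(d)=\Delta$, $\ell(d)=2D_0-\Delta$, and $\Delta=D_0-(m^\top D^{-1}m)^{-1}<D_0$.

**Assumption 1.** The ratios $D_k/M_k$ are not all equal. Equivalently, $\Delta>0$.

The excluded case is the one in which the COI obeys a scalar equation.

**Lemma 1.** *Suppose Assumption 1 holds. If $v\in\mathcal V_{\mathbb C}$, $c\in\mathbb C^n$, and $a=-d^\top v-\mathbf 1^\top c$, then*
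$$4\Delta\operatorname{Re}(v^*Dv+v^*c)\ \ge\ |2a+\ell(c)|^2-N(c)^2.\tag{2}$$
*For every pair $(a,c)$, some such $v$ gives equality, and it is real if $(a,c)$ is real.*

**Lemma 2.** *Suppose Assumption 1 holds. Let $b\in\mathbb R^n_{\ge0}$ with $\mathbf 1^\top b=1$. Then $b\in\mathcal K$ if and only if*
$$v^\top Dv\ge(d^\top v)(b^\top v)\qquad\forall v\in\mathcal V.\tag{3}$$

*Proof.* Both lemmas are proved in Appendix A. ∎

The next construction is standard in inverse vibration theory [13].

**Lemma 3.** *If $v\in\mathcal V$ has distinct entries, there is a chain with positive weights whose Laplacian $L^\circ$ satisfies $L^\circ v=Mv$. The eigenvalues of $M^{-1}L^\circ$ are simple.*

*Proof.* Relabel the buses so that $v_1>\dots>v_n$. Give edge $(k,k+1)$ the weight $\big(\sum_{l\le k}M_lv_l\big)/(v_k-v_{k+1})$, which is positive because $m^\top v=0$. Then $L^\circ v=Mv$ by telescoping. The matrix $M^{-1/2}L^\circ M^{-1/2}$ is symmetric, tridiagonal, and irreducible, so its eigenvalues are simple. ∎

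### B. Grid Frequency Dynamics

We use the swing model of [1] with lossless lines and constant voltage magnitudes:
$$\dot\delta_k=\omega_k,\qquad M_k\dot\omega_k=-D_k\omega_k+P_k-y_k-\sum_lB_{kl}\sin(\delta_k-\delta_l).\tag{4}$$
Here $\omega_k$ is the frequency deviation, $P_k$ is a constant net injection, and $y_k$ is the reduction in injection delivered by the services. The weights $B_{kl}=B_{lk}\ge0$ define a connected graph. The COI frequency deviation is $\omega_0=m^\top\omega$. We write $\delta_{kl}=\delta_k-\delta_l$.

## III. Closed-Loop Frequency Response

### A. Delivery Requirement

There are finitely many response units, indexed by $i$. Unit $i$ has a maximum delivery time $T_i>0$ and an *allocation curve* $\varphi_i:\mathbb R\to\mathbb R^n$. The entry $\varphi_{ik}(\omega_0)$ is the response that the unit assigns to bus $k$. An ARU that stacks services may be counted as several units. Put $\varphi=\sum_i\varphi_i$ and $T=\max_iT_i$. We call $\varphi'$ the *marginal allocation*.

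**Assumption 2.** Each $\varphi_i$ is nonconstant. Each entry $\varphi_{ik}$ is nondecreasing and Lipschitz with constant $\bar g_{ik}$. We write $\bar g_i=(\bar g_{ik})_k$.

**Definition 2.** A measurable response $y=\sum_iy_i$ is *compliant* if, for almost all $t\geq0$,
$$y_{ik}(t)\in\{\varphi_{ik}(\omega_0(s)):t-T_i\le s\le t\}\qquad\forall i,k.\tag{5}$$
It is *synchronized* if, in addition, each vector $y_i(t)$ is a convex combination of the vectors $\varphi_i(\omega_0(s))$ with $t-T_i\le s\le t$.

Thus a step is delivered in full within $T_i$, and the response stays within the range requested during the last $T_i$ seconds. This idealizes the service terms by omitting tolerance bands and ramp limits. Exact tracking, $y=\varphi(\omega_0)$, is compliant and synchronized for all delivery times.

**Remark 1.** Consider the FVO problem of [1] with strongly convex costs that do not depend on frequency. Each optimal output is a nondecreasing function of the required quantity, and the outputs sum to that quantity. Assumption 2 therefore holds for the optimal allocation. With quadratic costs, the marginal response is shared among the unsaturated assets in inverse proportion to their curvatures. It thus becomes more concentrated as assets saturate.

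### B. Problem Setup

A *grid* is a pair $(B,P)$ together with an equilibrium $\delta=\delta^\star+\omega^\star t\mathbf 1$, $y=\varphi(\omega^\star)$ of (4) such that $|\delta^\star_{kl}|<\pi/2$ on every line. Any $\omega^\star$ occurs on any network: take $\delta^\star=0$ and $P=d\omega^\star+\varphi(\omega^\star)$. All destabilizing grids below use this choice.

Let $L$ be the Laplacian with weights $B_{kl}\cos\delta^\star_{kl}$. The *natural frequencies* of the grid are the square roots of the eigenvalues of $M^{-1}L$ on $\mathcal V$. Define
$$w=\omega_0-\omega^\star,\qquad v=\omega-\omega_0\mathbf 1,\qquad \theta=(I-\mathbf 1m^\top)(\delta-\delta^\star),\qquad a=M_0\dot\omega_0.$$

Initial data consist of $(\theta,v,w)(0)$ and a Lipschitz history of $w$ on $[-T,0]$. Their size is $|(\theta,v,w)(0)|+\|a\|_{L^2[-T,0]}$. The equilibrium is *stable* for a class of responses if, for each neighborhood of the origin, all solutions in that class with small enough initial data remain in the neighborhood and converge to the origin.

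> **Problem: CL-1**
> Given $M$, $D$, and the curves $\varphi_i$, decide whether there are $T_i>0$ such that the equilibrium is stable for all compliant responses, on every grid and for every damping $\varepsilon D$ with $0<\varepsilon\le1$.

> **Problem: CL-2**
> Given $M$, $D$, a linear response, and $\Omega_1>0$, decide whether all grids with natural frequencies at least $\Omega_1$ are small-signal stable for all small $\varepsilon$.

### C. Problem Reformulation

Introduce the delivery error $\tilde y=y-\varphi(\omega_0)$, and let
$$c^\circ(w)=dw+\varphi(\omega^\star+w)-\varphi(\omega^\star),\qquad c=c^\circ(w)+\tilde y,$$
$$U(\theta)=\sum_{k<l}B_{kl}\big[\cos\delta^\star_{kl}-\cos(\delta^\star_{kl}+\theta_{kl})-\theta_{kl}\sin\delta^\star_{kl}\big].$$
Then (4) becomes
$$\dot\theta=v,\qquad M\dot v+ma=-Dv-c-\nabla U(\theta),\tag{6}$$
and summing over the buses gives
$$a=-d^\top v-\mathbf 1^\top c.\tag{7}$$

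The energy of the motion relative to the COI is $E=\frac12v^\top Mv+U(\theta)$. It satisfies $\dot E=-v^\top Dv-v^\top c$, so Lemma 1 yields
$$4\Delta\dot E\le N(c)^2-(2a+\ell(c))^2.\tag{8}$$
The network does not appear on the right-hand side. Now let
$$\psi(w)=\ell(c^\circ(w)),\qquad V_0=\Delta E+M_0\int_0^w\psi(s)\,ds,$$
and note that $\psi'\ge\ell(d)>0$. From (8),
$$\dot V_0\le-a^2-\ell(\tilde y)\,a+\tfrac14\big[N(c)^2-\ell(c)^2\big].\tag{9}$$

The delivery error is handled by a standard Lyapunov–Krasovskii term [14].

**Lemma 4.** *Let $h_i(t)$ be the maximum minus the minimum of $\omega_0$ on $[t-T_i,t]$. Every compliant response satisfies $|\tilde y_k|\le\sum_i\bar g_{ik}h_i$. Given weights $\eta_i>0$, put $\sigma=\sum_i\eta_iT_i/M_0$ and*
$$S=\sum_i\frac{\eta_i}{M_0\sigma}\int_{t-T_i}^ta(s)^2ds,\qquad Z=\sum_i\frac{\eta_i}{M_0\sigma}\int_{t-T_i}^t(s-t+T_i)\,a(s)^2ds.$$
*Then $\sum_i\eta_ih_i\le\sigma\sqrt S$, $\dot Z=a^2-S$, and $0\le Z\le\int_{t-T}^ta^2$.*

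*Proof.* The bound on $\tilde y_k$ follows from (5). Next, $M_0h_i\le\int_{t-T_i}^t|a|$, and $S$ is an average of $a^2$ with total weight one. The Cauchy–Schwarz inequality gives $\sum_i\eta_ih_i\le\sigma\sqrt S$. The claims about $Z$ follow from its definition. ∎

## IV. Stability Analysis

### A. Allocations Inside the Cone

Let $\Theta$ be the compact set of $\theta\in\mathcal V$ with $|\delta^\star_{kl}+\theta_{kl}|\le\pi/2$ on every line. On $\Theta\setminus\{0\}$ we have $\theta^\top\nabla U>0$, and hence $U>0$. Let $U_c>0$ be the minimum of $U$ on the boundary of $\Theta$ in $\mathcal V$.

**Theorem 1.** *Suppose that Assumptions 1–2 and one of the following conditions hold.*

*(a) The response is compliant, and $N(d+\varphi')\le\rho\,\ell(d+\varphi')$ almost everywhere for some $\rho\in[0,1)$. With*
$$\eta_i=\max\Big\{\ell(\bar g_i),\ \big(\Delta\,\bar g_i^\top D^{-1}\bar g_i\big)^{1/2}\Big\},\qquad\sigma=\sum_i\frac{\eta_iT_i}{M_0},$$
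*the delivery times satisfy*
$$\sigma+\frac{1+\rho}{4(1-\rho)}\sigma^2<1.\tag{10}$$

*(b) The response is synchronized, $\varphi_i'\in\mathcal K$ almost everywhere for each $i$, and*
$$\eta T<M_0,\qquad\text{where }\ \eta=\ell(d)+\sum_i\operatorname{ess\,sup}\ell(\varphi_i').\tag{11}$$

*Then the equilibrium of every grid is stable. Every solution with $V_0(0)+\int_{-T}^0a^2<\Delta U_c$ keeps $\theta$ in $\Theta$ and converges to the equilibrium.*

*Proof.* In each case we find $\beta\in(0,1)$ and $\nu>0$ such that
$$V=V_0+\beta Z\quad\text{satisfies}\quad\dot V\le-\nu a^2.\tag{12}$$

**Case (a):** The coefficients of $\ell$ are positive and $R\preceq D^{-1}$. Lemma 4 and the triangle inequality therefore give
$$|\ell(\tilde y)|\le\sigma\sqrt S,\qquad N(\tilde y)\le\sigma\sqrt S.$$
The vector $c^\circ(w)$ is $w$ times an average of $d+\varphi'$, so $N(c^\circ)\le\rho|\ell(c^\circ)|$. It follows that
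$$N(c)\le\rho|\ell(c)|+(1+\rho)\sigma\sqrt S.$$
Since $\max_x[(\rho x+z)^2-x^2]=z^2/(1-\rho^2)$, we obtain
$$N(c)^2-\ell(c)^2\le\frac{1+\rho}{1-\rho}\sigma^2S.$$
Substituting in (9) and using $2|a|\sqrt S\le a^2+S$ gives
$$\dot V_0\le-\Big(1-\frac\sigma2\Big)a^2+\beta S,\qquad\beta=\frac\sigma2+\frac{1+\rho}{4(1-\rho)}\sigma^2.$$
Thus (12) holds with $\nu=1-\sigma/2-\beta$, which is positive by (10).

**Case (b):** Apply Lemma 4 with the single window $T$ and the weight $\eta$, so that $\sigma=\eta T/M_0<1$. Let $h$ be the maximum minus the minimum of $w$ on $[t-T,t]$.

Regard $dw$ as the response of one more unit, whose marginal allocation is $d\in\mathcal K$. Each unit then contributes to $c$ a convex combination of terms of the form $w(s)g$, with $g\in\mathcal K$. Collecting the terms by the sign of $w(s)$ gives $c=c_+-c_-$ with $c_\pm\in\mathcal K$.

Put $A_\pm=\ell(c_\pm)$. Then $N(c)\le A_++A_-$, $\ell(c)=A_+-A_-$, and $\ell(\tilde y)=A_+-A_--\psi$. From (9),
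$$\dot V_0\le-\tfrac12a^2+\tfrac12F,\qquad F=(A_+-A_--\psi)^2+2A_+A_-.$$

We claim that $F\le\eta^2h^2$. If $w$ does not take both signs in the window, then $A_+A_-=0$ and $|\ell(\tilde y)|\le\eta h$, which proves the claim.

Otherwise, let the range of $w$ be $[-w_-,w_+]$. Each unit divides a total weight of one between the two signs, so
$$\frac{A_+}{\eta w_+}+\frac{A_-}{\eta w_-}\le1,\qquad A_\pm\ge0.$$
For fixed $\psi$, the function $F=\psi^2-2\psi(A_+-A_-)+A_+^2+A_-^2$ is convex on this triangle. Its values at the vertices are $\psi^2$, $(\psi-\eta w_+)^2$, and $(\psi+\eta w_-)^2$. Since $-\eta w_-\le\psi\le\eta w_+$, each is at most $\eta^2h^2$.

Hence $F\le\sigma^2S$, and (12) holds with $\beta=\sigma^2/2$ and $\nu=(1-\sigma^2)/2$.

In both cases $V(0)<\Delta U_c$, so $\theta$ cannot reach the boundary of $\Theta$. On $\Theta$, the function $V_0$ is positive definite in $(\theta,v,w)$, so small solutions remain small. Convergence is shown in Appendix B. ∎

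Here, as usual, solutions are understood to start with $\theta(0)\in\Theta$.

**Remark 2.** The constraint $N(\varphi_i')\le\rho\,\ell(\varphi_i')$ is convex in the allocation curve and is preserved when units are added together. Each ARU can therefore impose it independently. Minimizing an expected cost over the curve, subject to this constraint and those of FVO, is a convex problem that needs no line data.

### B. Allocations Outside the Cone

**Theorem 2.** *Suppose that Assumptions 1–2 hold, that $\varphi$ is differentiable at $\omega^\star$ with $g=\varphi'(\omega^\star)\notin\mathcal K$, and that*
$$\sigma_0=\sum_i(\mathbf 1^\top\bar g_i)T_i/M_0<1.$$
*For every sufficiently small $\varepsilon>0$, there is a chain grid with damping $\varepsilon D$ and equilibrium frequency $\omega^\star$ that has the following property. From suitable arbitrarily small initial data, every compliant solution leaves a fixed neighborhood of the equilibrium.*

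*Proof.* Below, $C$, $C_1$, $\nu_1$, and $\nu_2$ are positive constants independent of $\varepsilon$, and $C$ may change from line to line.

**The grid:** Put $g_0=\mathbf 1^\top g>0$ and $b=g/g_0$. By Lemma 2, some $v^\circ\in\mathcal V$ satisfies
$$v^{\circ\top}(D-bd^\top)v^\circ<0.\tag{13}$$
After a small perturbation, its entries are distinct. Take the chain of Lemma 3 for $v^\circ$ and multiply its weights by $\varepsilon$. Define
$$g_\varepsilon=g_0+\varepsilon D_0,\qquad b_\varepsilon=(g+\varepsilon d)/g_\varepsilon,\qquad u=g_\varepsilon w+\varepsilon d^\top v.$$
With damping $\varepsilon D$, we have $c=b_\varepsilon(u-\varepsilon d^\top v)+\tilde y+o(|w|)$. Equations (6)–(7) become
$$u=-a-\mathbf 1^\top\tilde y+o(|w|),\tag{14}$$
$$M\dot v=-\varepsilon L^\circ\theta-\varepsilon(D-b_\varepsilon d^\top)v-b_\varepsilon u-ma-\tilde y+o(|w|+|\theta|).\tag{15}$$

Apply Lemma 4 with $\eta_i=\mathbf 1^\top\bar g_i$, so that $\|\tilde y\|_1\le\sigma_0\sqrt S$. Put $q=(a^2+S)^{1/2}$ and $\xi=(\sqrt\varepsilon\,\theta,v)$. By (14) and the definition of $u$, we have $|w|\le C(q+|\xi|)$ near the equilibrium. For each $\varepsilon$, we can thus fix a neighborhood in which both remainders are at most $\varepsilon^2(q+|\xi|)$. In this neighborhood,
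$$\dot\xi=(\sqrt\varepsilon J-\varepsilon G_\varepsilon)\xi+f,\qquad |f|+|u|\le C(q+\varepsilon^2|\xi|),\tag{16}$$
where
$$J(\xi_1,v)=(v,-M^{-1}L^\circ\xi_1),\qquad G_\varepsilon(\xi_1,v)=\big(0,M^{-1}(D-b_\varepsilon d^\top)v\big).$$

**The relative motion:** On $\mathcal V\times\mathcal V$, use the norm $|\xi|^2=\xi_1^\top L^\circ\xi_1+v^\top Mv$. The operator $J$ is skew-adjoint, and its eigenvalues are simple by Lemma 3. By first-order perturbation of simple eigenvalues, the eigenvalues of $\sqrt\varepsilon J-\varepsilon G_\varepsilon$ have real parts $\varepsilon\alpha_l+o(\varepsilon)$, where
$$\alpha_l=-\frac{v^{(l)\top}(D-bd^\top)v^{(l)}}{2\,v^{(l)\top}Mv^{(l)}}$$
and $v^{(l)}$ is the corresponding mode shape of the chain. The normalized eigenvectors can be chosen to converge to an orthonormal basis.

By (13), the mode $v^\circ$ has a value $\alpha^\circ>0$. Choose $\mu\in(0,\alpha^\circ)$ different from every $\alpha_l$. Let $\zeta_l$ be the coordinates of $\xi$ in the eigenbasis, and define
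$$H=\sum_l\operatorname{sign}(\alpha_l-\mu)\,|\zeta_l|^2.$$
For small $\varepsilon$, (16) and Young's inequality give
$$\dot H\ge2\varepsilon\mu H+2\nu_1\varepsilon|\xi|^2-Cq|\xi|\ge2\varepsilon\mu H+\nu_1\varepsilon|\xi|^2-C_1q^2/\varepsilon.\tag{17}$$

**The COI motion:** Let $W=M_0u^2/(2g_\varepsilon)+Z/2\ge0$. Then
$$\dot W=ua+\tfrac12(a^2-S)+\frac{\varepsilon M_0}{g_\varepsilon}\,u\,d^\top\dot v.$$
By (14), the first two terms sum to at most $-\frac12(1-\sigma_0)q^2+\varepsilon^2q(q+|\xi|)$. By (16), the last term is at most $C\varepsilon(q+\varepsilon^2|\xi|)(q+\sqrt\varepsilon|\xi|)$. Using $2\varepsilon^{3/2}q|\xi|\le\varepsilon^{1/2}q^2+\varepsilon^{5/2}|\xi|^2$, we find for small $\varepsilon$ that
$$\dot W\le-\nu_2q^2+C\varepsilon^{5/2}|\xi|^2.\tag{18}$$

**Instability:** Define the Chetaev functional $\chi=H-C_1W/(\nu_2\varepsilon)$. From (17)–(18), for small $\varepsilon$,
$$\dot\chi\ge2\varepsilon\mu H+(\nu_1\varepsilon-C\varepsilon^{3/2})|\xi|^2\ge2\varepsilon\mu\chi.$$
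Take any small nonzero $\xi(0)$ in the real eigenplane associated with $\alpha^\circ$, and take the constant history $w=-\varepsilon d^\top v(0)/g_\varepsilon$. Then $W(0)=0$ and $\chi(0)>0$. While the solution stays in the neighborhood, $\chi$ grows exponentially. Since $\chi\le C|\xi|^2$, the solution must leave. The only property of $y$ used is (5). ∎

The mechanism is as follows. A slow inter-area swing draws the net damping power $\varepsilon d^\top v$. The service supplies this power at the buses specified by $b$. If (3) fails, doing so feeds more energy into the swing than damping removes. Faster or more accurate tracking does not remove this effect.

**Corollary 1.** *Suppose Assumptions 1–2 hold.*

1. *If $N(\varphi')\le\rho\,\ell(\varphi')$ almost everywhere for some $\rho<1$, the answer to Problem CL-1 is yes.*
2. *If $\varphi'\notin\mathcal K$ at some point of differentiability, the answer is no.*
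3. *For one unit restricted to synchronized responses, the answer is yes if and only if $\varphi'\in\mathcal K$ almost everywhere.*

*Proof.* For part 1, apply Theorem 1(a) with $\max\{\rho,N(d)/\ell(d)\}$ in place of $\rho$. Neither this number nor the $\eta_i$ depend on $\varepsilon$.

For part 2, exact tracking is compliant for all delivery times, including those with $\sigma_0<1$. Theorem 2 therefore shows that it is unstable on some grid.

Exact tracking is also synchronized, which gives necessity in part 3. Sufficiency follows from Theorem 1(b) and $\ell(\varepsilon d)\le\ell(d)$. ∎

### C. Choice of the Frequency Signal

Suppose now that unit $i$ responds to $p_i^\top\omega$ instead of $\omega_0$, where $\mathbf 1^\top p_i=1$. This includes local and regional measurements.

**Theorem 3.** *Suppose that Assumption 2 holds and that each $\varphi_i$ is differentiable at $\omega^\star$, with derivative $g_i$. Suppose some unit has $g_i\ne0$ and $p_i\ne m$. For any $T_i>0$, there are a chain and constant delays $\tau_{ik}\in[0,T_i]$ such that the response*
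$$y_{ik}(t)=\varphi_{ik}\big(p_i^\top\omega(t-\tau_{ik})\big)$$
*has a characteristic root with positive real part at $\omega^\star$, for every sufficiently light damping $\varepsilon D$.*

*Proof.* If $p_i\ne m$, the functional $p_i^\top v$ does not vanish identically on $\mathcal V$. We can therefore choose $v\in\mathcal V$ with distinct entries and with $g_{ik}v_k\,p_i^\top v\ne0$ for some $(i,k)$.

Take $L=\Omega^2L^\circ$, with $L^\circ$ from Lemma 3 and $\Omega\ge\pi/\min_iT_i$. Set $\tau_{ik}=\pi/\Omega$ if $v_k\,p_i^\top v>0$, and $\tau_{ik}=0$ otherwise. For $\varepsilon=0$ and $s=\Omega z$, the characteristic equation is
$$\det\big(z^2M+L^\circ+\Omega^{-1}z\Gamma(z)\big)=0,\qquad\Gamma(z)=\sum_{i,k}g_{ik}e^{-z\Omega\tau_{ik}}\,\mathbf e_kp_i^\top.$$
The matrix $\Gamma$ does not depend on $\Omega$. At $\Omega^{-1}=0$, the point $z=j$ is a simple root with left and right null vector $v$. It moves to
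$$z=j+\frac{\sum_{i,k}g_{ik}|v_k\,p_i^\top v|}{2\Omega\,v^\top Mv}+O(\Omega^{-2}).$$
Fix $\Omega$ so large that $\operatorname{Re}z>0$. By Hurwitz's theorem, an unstable root persists for small $\varepsilon$. ∎

### D. Uncertain Damping

Damping coefficients are rarely known accurately. For $\kappa>1$, let $\mathcal D_\kappa$ be the set of damping matrices whose ratios $D_k/M_k$ differ by at most a factor $\kappa$.

**Corollary 2.** *Let $r=\sqrt\kappa$.*

1. *If $m_k\ge\big(\frac{r-1}{r+1}\big)^2$, then $\mathbf e_k\in\mathcal K$ for all $D\in\mathcal D_\kappa$. For every smaller positive share, this fails in some three-bus system.*
2. *If a set of buses holds an inertia share of at least $(r-1)^2/(4r)$, the allocation proportional to inertia on that set lies in $\mathcal K$ for all $D\in\mathcal D_\kappa$.*

*Proof.* For uniform damping, $N=0$ and $\mathcal K$ contains all nonnegative vectors. Otherwise we use Lemma 2. Inequality (3) is trivial if $b^\top v=0$. After scaling $v$ and $D$, it reads
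$$\sum_lm_l\gamma_lv_l(v_l-1)\ge0\quad\text{whenever}\quad m^\top v=0,\ \ b^\top v=1,\tag{19}$$
where $\gamma_l\in[1,\kappa]$ is proportional to $D_l/M_l$. For all $x\in\mathbb R$ and $\gamma\in[1,\kappa]$,
$$\gamma x(x-1)\ge-rx-\tfrac14(r-1)^2,\tag{20}$$
because the difference is a quadratic in $x$ with discriminant $(\gamma-1)(\gamma-\kappa)\le0$.

For $b=\mathbf e_k$, we have $v_k=1$. Applying (20) at the other buses bounds the sum in (19) below by
$$rm_k-\tfrac14(1-m_k)(r-1)^2=\tfrac14\big[m_k(r+1)^2-(r-1)^2\big].\tag{21}$$
This proves sufficiency in part 1.

Equality holds in (20) at $(\gamma,x)=(1,\frac{1-r}2)$ and at $(\kappa,\frac{r-1}{2r})$. If (21) is negative, then $-m_k/(1-m_k)$ lies strictly between these two values of $x$. We can then divide the remaining inertia between two buses carrying these pairs $(\gamma,x)$ so that $m^\top v=0$. The sum in (19) equals (21) and is negative.

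For part 2, let $\mu$ be the share of the set. Apply (20) with $x=1-v_l$ on the set and with $x=v_l$ off it. The sum in (19) is then at least $r\mu-(r-1)^2/4\ge0$. ∎

The single-site threshold is about 2.9% of system inertia for $\kappa=2$, and exactly $1/9$ for $\kappa=4$.

### E. Strong Networks

The chain in Theorem 2 is weak. We now quantify how much a lower bound on the natural frequencies helps. Let the linearized response be $\hat g(s)w$, where $\hat g(s)\in\mathbb C^n$. This allows constant delays and the first-order asset lags of [1].

**Assumption 3.** The function $\hat g$ is analytic and bounded on $\operatorname{Re}s>-s_0$ for some $s_0>0$, and it is real for real $s$. The single-bus loop is stable, meaning that $M_0s+\mathbf 1^\top\hat g(s)\ne0$ for $\operatorname{Re}s\ge0$.

**Theorem 4.** *Suppose that Assumptions 1 and 3 hold, and let $\Omega_1>0$. If*
$$\big|2j\Omega M_0+\ell(\hat g(j\Omega))\big|>N(\hat g(j\Omega))\qquad\forall\,\Omega\ge\Omega_1,\tag{22}$$
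*then there is $\varepsilon_0>0$ with the following property. For $0<\varepsilon<\varepsilon_0$, no grid with damping $\varepsilon D$ and natural frequencies at least $\Omega_1$ has a characteristic root of the linearized $(\theta,v,w)$ dynamics in $\operatorname{Re}s\ge0$.*

*If the reverse strict inequality holds at some $\Omega\ge\Omega_1$, then for every small $\varepsilon>0$ some such grid has a root in $\operatorname{Re}s>0$.*

*Proof.* See Appendix C. ∎

**Corollary 3.** *Suppose Assumption 1 holds, and let $g\in\mathbb R^n_{\ge0}$ be nonzero.*

1. *For exact tracking, $\hat g=g$, condition (22) is the volume limit $N(g)^2-\ell(g)^2<4M_0^2\Omega_1^2$.*
2. *Suppose $N(g)=\ell(g)$ and $\ell(g)T>M_0$. For every small $\varepsilon$, some synchronized response to the curve $\varphi(\omega_0)=g\omega_0$ is small-signal unstable on some grid. The constant in (11) therefore cannot be improved.*

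*Proof.* Part 1 follows by substitution. For part 2, choose a delay $\tau\le T$ with $M_0<\ell(g)\tau<\pi M_0/2$, and let $\hat g(s)=ge^{-s\tau}$. The scalar function $M_0s+g_0e^{-s\tau}$ has no zeros in $\operatorname{Re}s\ge0$ when $0<g_0\tau<\pi M_0/2$ [14]. Since $\mathbf 1^\top g<\ell(g)$, Assumption 3 holds. Moreover,
$$\big|2j\Omega M_0+\ell(g)e^{-j\Omega\tau}\big|^2-N(g)^2=4\Omega M_0\big(\Omega M_0-\ell(g)\sin\Omega\tau\big),$$
which is negative for small $\Omega>0$. Theorem 4 gives the instability. Finally, $\eta\to\ell(g)$ in (11) as $\varepsilon\to0$. ∎

**Remark 3.** Adding a multiple of the squared total momentum to the energy of a multimachine system goes back to Willems [15]; see also [16]. In $V_0$, that term is replaced by a Popov-type integral of the allocation curve. The delay functional and Chetaev's method are likewise classical [14], [17]. The new ingredients are the inequality (8) and the realization of its worst cases by networks with positive line weights. Unlike passivity arguments, which match the injection to the measurement, they admit a full-dimensional set of allocations and show that this set cannot be enlarged.

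## V. Case Study

The following example is computed analytically, in normalized units. Take $M=\operatorname{diag}(1,3,6)$ and damping $\varepsilon D$ with $D=\operatorname{diag}(1,18,6)$, so that $\Delta=35/3$. Table I evaluates the cone test.

**Table I. Cone test for four marginal allocations.**

| Allocation $b$ | $\ell(b)$ | $N(b)^2$ | In $\mathcal K$ |
|---|---|---|---|
| $\mathbf e_1$ | $7/3$ | $91/9$ | no |
| $\mathbf e_2$ | $11/9$ | $49/81$ | yes |
| $\mathbf e_3$ | $7/3$ | $7/18$ | yes |
| $(\mathbf e_1+\mathbf e_3)/2$ | $7/3$ | $133/72$ | yes |

Consider an ARU with two batteries of equal cost at buses 1 and 3, where the second has less headroom. The optimal marginal allocation is $(\mathbf e_1+\mathbf e_3)/2$ until that battery saturates. It then becomes $\mathbf e_1$, which lies outside the cone. The mode shape $v=(3,1,-1)$ shows why: $v^\top Dv=33$, whereas $(d^\top v)v_1=45$.

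This shape is a mode of the chain with $B_{12}=1$ and $B_{23}=2$. Let $\varepsilon=0.01$, and let the delivery curve have slope 30. At an operating point beyond saturation with $\delta^\star=0$, exact tracking gives the characteristic polynomial
$$18s^5+55.44s^4+45.8034s^3+128.072508s^2+22.1762s+60.5.$$
The first column of its Routh array is approximately $(18,\ 55.44,\ 4.22,\ 94.80,\ -0.16,\ 60.5)$, so two roots are unstable. The single-bus model of the same system predicts monotone decay.

For the allocation $x\mathbf e_1+(1-x)\mathbf e_3$ with $0\le x\le1$, the cone condition is $35x^2-10x-13\le0$, that is,
$$x\le\frac{5+4\sqrt{30}}{35}\approx0.769.$$
Suppose the ARU reserves enough headroom at bus 3 to respect this bound at all frequencies, and the slope of its delivery curve never exceeds 30. Theorem 1(b) then gives stability on every grid with these inertias and this damping, for every synchronized response with $T\le0.14$.

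## VI. Conclusions

For lossless swing dynamics with non-uniform damping, one second-order cone determines whether a maximum delivery time can guarantee stability on all networks and at all light damping levels. Uniformly inside the cone, every sufficiently fast compliant response is stable. Outside it, there is a weak, lightly damped chain on which every such response is unstable. Cost-optimal coordination can leave the cone simply because an asset saturates, and a convex constraint on the allocation curve prevents this.

Some questions remain open. The bound (10) is only sufficient, and the boundary of the cone is settled only for synchronized responses. At a fixed damping level, allocations outside the cone may still be stable. Theorem 4 covers only linear, time-invariant responses. Line losses, voltage dynamics, governors, and automatic generation control are not modeled.

## VII. Appendix

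### A. Proofs of Lemmas 1 and 2

Let $z=2Dv+c$. Since $RDv=v$,
$$z^*Rz-c^*Rc=4\operatorname{Re}(v^*Dv+v^*c),\qquad d^\top Rz=2d^\top v+d^\top Rc=-(2a+\ell(c)).$$
The Cauchy–Schwarz inequality $|d^\top Rz|^2\le\Delta\,z^*Rz$ gives (2).

Given $(a,c)$, put $\lambda=-(2a+\ell(c))/\Delta$ and $v=\frac12R(\lambda d-c)\in\mathcal V_{\mathbb C}$. Then
$$d^\top v=\tfrac12(\lambda\Delta-d^\top Rc)=-a-\mathbf 1^\top c.$$
Also $Rz=\lambda Rd$, so equality holds. This proves Lemma 1.

For Lemma 2, take $v\in\mathcal V$ and $c=-(d^\top v)b$. Then $a=0$, and (2) becomes
$$4\Delta\big[v^\top Dv-(d^\top v)(b^\top v)\big]\ge(d^\top v)^2\big[\ell(b)^2-N(b)^2\big].$$
Thus $b\in\mathcal K$ implies (3).

If $b\notin\mathcal K$, then $N(b)>\ell(b)>0$. The equality case of Lemma 1 for $(a,c)=(0,b)$ gives a real $v$ with $d^\top v=-1$ and $v^\top Dv+b^\top v<0$. This violates (3). ∎

### B. Convergence in Theorem 1

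The state is bounded and $V\ge0$, so (12) gives $a\in L^2$. Hence $S\in L^1$, and $\tilde y\in L^2$ by Lemma 4.

In both cases, $N(c^\circ)\le\rho|\psi|$ for some $\rho<1$. In case (b), this holds because $N(d)<\ell(d)$ and $\ell(d+\varphi')\le\eta$. Young's inequality applied to (9) then gives
$$\dot V_0\le-\tfrac18(1-\rho^2)\psi^2+C|\tilde y|^2.$$
Since $V_0\ge0$, we have $\psi\in L^2$, and therefore $w,c\in L^2$. From
$$\dot E\le-\tfrac12v^\top Dv+\tfrac12c^\top D^{-1}c$$
and $E\ge0$, we also obtain $v\in L^2$.

The derivatives of $v$ and $w$ are bounded, so $v\to0$ and $w\to0$ by Barbalat's lemma [17]. Compliance then gives $c\to0$, and (7) gives $a\to0$.

Integrating (6) over $[t,t+1]$ shows that $\int_t^{t+1}\nabla U(\theta)\,ds\to0$. Since $\dot\theta\to0$, it follows that $\nabla U(\theta(t))\to0$. The only zero of $\nabla U$ in the compact set $\Theta$ is the origin, so $\theta\to0$. ∎

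### C. Proof of Theorem 4

**Reduction:** Equip $\mathcal V_{\mathbb C}$ with $\langle u,v\rangle=u^*Mv$, and let $\Pi=I-\mathbf 1m^\top$. Define
$$t_\varepsilon(s)=\frac{\hat g(s)+\varepsilon d}{M_0s+\mathbf 1^\top\hat g(s)+\varepsilon D_0},\qquad Q_\varepsilon(s)=\Pi M^{-1}\big(D-t_\varepsilon(s)d^\top\big).$$
By Assumption 3, $t_\varepsilon\to t_0$ uniformly on $\operatorname{Re}s\ge0$. On that set, $t_0$ is continuous and vanishes at infinity, so it is uniformly continuous.

For solutions proportional to $e^{st}$, equation (7) gives $c=-\varepsilon t_\varepsilon(s)d^\top v$. Multiplying (6) by $\Pi M^{-1}$ shows that, for small $\varepsilon$, a point $s$ with $\operatorname{Re}s\ge0$ is a characteristic root exactly when
$$\big(s^2+M^{-1}L+\varepsilon sQ_\varepsilon(s)\big)\theta=0\quad\text{for some nonzero }\theta\in\mathcal V_{\mathbb C}.\tag{23}$$

Given $v\in\mathcal V_{\mathbb C}$, put $w=-d^\top v/(j\Omega M_0+\mathbf 1^\top\hat g)$, where $\hat g=\hat g(j\Omega)$. Lemma 1 with $c=\hat gw$ and $a=j\Omega M_0w$ gives
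$$4\Delta\operatorname{Re}\langle v,Q_0(j\Omega)v\rangle\ge|w|^2\big[\,|2j\Omega M_0+\ell(\hat g)|^2-N(\hat g)^2\big],\tag{24}$$
with equality for some $v$ having $w=1$.

**Sufficiency:** Under (22), the left side of (24) is positive for all $v\ne0$. For $w\neq0$ this follows from (24), and for $w=0$ it equals $4\Delta v^*Dv$. By compactness, conjugate symmetry, and $t_0(j\Omega)\to0$, there is $\nu>0$ such that
$$\operatorname{Re}\langle v,Q_0(j\Omega)v\rangle\ge\nu$$
for all unit vectors $v$ and all $|\Omega|\ge\Omega_1$.

Suppose (23) holds with $\operatorname{Re}s\ge0$ and a unit vector $\theta$. Then
$$s^2+\lambda+\varepsilon sF=0,\qquad\lambda=\theta^*L\theta\ge\Omega_1^2,\qquad F=\langle\theta,Q_\varepsilon(s)\theta\rangle.$$
Here $s\neq0$, and $|F|\le C$ with $C$ independent of the grid.

The numbers $|s-j\sqrt\lambda|$ and $|s+j\sqrt\lambda|$ have product at most $C\varepsilon|s|$, and the larger is at least $|s|$. So $s$ lies within $C\varepsilon$ of one of $\pm j\sqrt\lambda$. Uniform continuity then gives $\operatorname{Re}F\ge\nu/2$ for all $\varepsilon$ below some $\varepsilon_0$ that is independent of the grid. This yields the contradiction
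$$0\le\operatorname{Re}(s+\lambda/s)=-\varepsilon\operatorname{Re}F<0.$$

**Necessity:** By continuity, the reverse inequality holds at some $\Omega>\Omega_1$. Write $Q=Q_0(j\Omega)$. The equality case of (24) gives a unit vector $v$ for which $\lambda=\langle v,Qv\rangle$ has negative real part. If $n\ge3$, perturb $v$ slightly so that its real and imaginary parts are linearly independent.

Let $u=-j(Q-\lambda)v$. Then $\langle v,u\rangle=0$, and in particular
$$\langle\operatorname{Re}v,\operatorname{Im}u\rangle=\langle\operatorname{Im}v,\operatorname{Re}u\rangle.$$
This is the compatibility condition for a real self-adjoint operator $X$ on $\mathcal V$ with $X\operatorname{Re}v=\operatorname{Re}u$ and $X\operatorname{Im}v=\operatorname{Im}u$, so such an $X$ exists. If $n=2$, then $u=0$ and we take $X=0$. In either case, $(Q-jX)v=\lambda v$.

Set $L=M(\Omega^2+\varepsilon\Omega X)\Pi$. This matrix is symmetric and has zero row sums. At $\varepsilon=0$, its off-diagonal entries are $-\Omega^2M_0m_km_l<0$. For small $\varepsilon$, it is therefore the Laplacian of a grid whose natural frequencies exceed $\Omega_1$.

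Substitute $s=j\Omega+\varepsilon z$ in (23) and divide by $j\varepsilon\Omega$. As $\varepsilon\to0$, the operator converges, locally uniformly in $z$, to $2z+Q-jX$. The determinant of this limit vanishes at $z=-\lambda/2$, which has positive real part. By Hurwitz's theorem, (23) has a root with $\operatorname{Re}s>0$ for every small $\varepsilon$. ∎
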